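# Tensor Schatten 1-Norm Minimization: Polynomial in the Order for Non-Crossing Unfoldings, BQP-Complete for Mode Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard convex model for tensor completion minimizes a sum of Schatten 1-norms of unfoldings. For order $N$ and mode size $I$ it has $I^N$ unknowns, however few entries are observed, so scalable methods usually replace it by a non-convex factorization. We show that the exponential cost can be removed from the convex model itself whenever no two of its unfoldings cross. This covers the Tucker, tensor train and hierarchical Tucker norms. Given $m$ entries or rank-one measurements, our algorithm returns a feasible $(1+\varepsilon)$-optimal tensor in compressed form. Its cost, in real arithmetic with matrix SVDs, is polynomial in $N$, $I$, $m$ and $\log(1/\varepsilon)$. No rank, incoherence or randomness assumption is needed. For single-mode unfoldings and observed entries, we also obtain polynomial bit complexity. In contrast, when all two-mode unfoldings are penalized and both $N$ and $I$ may grow, estimating the optimal value to inverse-polynomial relative error is PromiseBQP-complete, and estimating it to exponentially small error is #P-hard.

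## 1 Introduction

Low-rank tensor completion is widely used for visual, spectral and relational data with missing values. Its best-known convex formulation is Schatten 1-norm minimization (SNM), which penalizes the unfolding along every mode [2, 3, 4]. Later variants penalize the unfoldings of a tensor train [5, 6] or work in a tensor product of kernel spaces [7]. The usual solvers store the whole tensor, and for single-mode unfoldings one iteration costs $O(NI^{N+1})$.

Liu, Shang, Fan, Cheng and Cheng [1] identified this cost as a main obstacle for SNM. They observed that a tensor and its Tucker core have the same Schatten 1-norm, and they optimized over a small core with a rank-increasing scheme. Their model is non-convex, and their guarantees concern KKT points. Other accelerations factorize the tensor in a different format [6], or keep low-rank unfoldings whose factors still have $I^{N-1}$ rows [8]. Reweighted least squares has been implemented on tree networks for a non-convex objective [9], and soft thresholding on trees has been analyzed for linear operator equations [10]. To our knowledge, no algorithm with cost polynomial in $N$ was known for the convex SNM problem.

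We ask whether this problem can be solved in time polynomial in the size of its data, and we give two answers.

- **Non-crossing unfoldings.** A barrier method solves the problem in $\mathrm{poly}(N,I,m,\log(1/\varepsilon))$ operations of real arithmetic with SVDs (Theorem 3). It alternates two steps. A rank-increasing step builds a subspace of polynomial dimension that nearly contains the Newton direction of the full problem. A rank-reducing step then restores small ranks at almost no cost in the objective.
- **Pairs of modes.** With all two-mode unfoldings, the observed entries can force the completed tensor to carry out any quantum computation. The problem is then exactly as hard as quantum polynomial time (Theorem 5).

We draw on the variational form of the Schatten 1-norm [11], self-concordance [12], hierarchical tensor arithmetic [13], low-rank approximation of Sylvester and Kronecker-sum equations [14, 15], and the Feynman–Kitaev clock [16]. The results concern optimization. They do not improve the sample complexity of SNM, which is known to be suboptimal [17]. Our polynomial bounds have high degree, and we report no experiments.

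## 2 Notations and Background

Tensors lie in $\mathbb R^{I_1\times\cdots\times I_N}$, with $N\ge3$ and all $I_n\le I$. For a nonempty proper subset $S\subset\{1,\dots,N\}$, the unfolding $\mathcal X_{(S)}$ has the modes in $S$ as rows and those in $S^c$ as columns. Its column space lies in $V_S=\bigotimes_{n\in S}\mathbb R^{I_n}$. An operator on $V_S$ acts on larger tensor products as the identity on the other modes. We write $\mathrm{Id}$ for the identity and $P_L$ for the orthogonal projector onto $L$. The *compression* of $H$ to $L$ is $P_LH|_L$. Throughout, $0<\varepsilon\le1/2$.

### 2.1 Unfoldings and Tree Ranks

**Definition 1.** *Two sets $S,S'$ cross if $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and $(S\cup S')^c$ are all nonempty. A family is non-crossing if no two of its members cross.*

The singletons $\{n\}$, the prefixes $\{1,\dots,k\}$ and the nodes of a dimension tree each form a non-crossing family.

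Consider a tree whose leaves are the modes and whose internal vertices have degree three. It has $2N-3$ edges, and each edge divides the modes into two *sides* $S,S^c$. A side with at least two elements is the disjoint union of two smaller sides, its *children*. Every non-crossing family consists of sides of such a tree. Indeed, after the members containing $N$ are complemented, any two members are nested or disjoint, and their inclusion tree can be refined to a binary one.

The *tree ranks* of a tensor are the ranks of its unfoldings at the edges. A tensor with tree ranks at most $\rho$ is stored with $O(NI\rho+N\rho^3)$ numbers, by expressing a basis for each side in the bases of its children. Sums, inner products and the SVD at any edge then cost $\mathrm{poly}(N,I,\rho)$ [13]. Except in Theorems 4 and 5, an *operation* is a real arithmetic operation, and the SVD or symmetric eigendecomposition of a $d\times d$ matrix counts as $O(d^3)$ operations.

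### 2.2 The Convex Completion Model

Let $\mathcal S$ be a family of sets with weights $\alpha_S\ge0$ that sum to one. Let $\mathcal A_j=a_{j,1}\otimes\cdots\otimes a_{j,N}$, $j=1,\dots,m$, be rank-one tensors. We study

$$
\mathrm{OPT}=\min_{\mathcal X}\ F(\mathcal X):=\sum_{S\in\mathcal S}\alpha_S\|\mathcal X_{(S)}\|_*,\qquad \text{s.t. } \langle\mathcal A_j,\mathcal X\rangle=y_j,\quad j=1,\dots,m. \tag{1}
$$

We assume that the constraints are consistent and $y\ne0$. Completion from a set $\Omega$ of entries is the case of coordinate vectors $a_{j,n}$, and with singletons this is model (2) of [1]. Interpolation with a product kernel is also covered. There each mode can be restricted to the span of $m$ feature vectors, which leaves up to $m^N$ unknowns [7].

Let $\mathcal P$ be the orthogonal projector onto $\operatorname{span}\{\mathcal A_j\}$, and let $\mathcal X^0$ be the feasible tensor in this span. The constraints read $\mathcal P\mathcal X=\mathcal X^0$. Since $F(\mathcal X)\ge\|\mathcal X\|_F$ and every unfolding of $\mathcal X^0$ has rank at most $m$,

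$$
\|\mathcal X^0\|_F\le \mathrm{OPT}\le F(\mathcal X^0)\le\sqrt m\,\|\mathcal X^0\|_F. \tag{2}
$$

A small Tucker core cannot solve (1) in general.

**Proposition 1.** *Let all $I_n=I$, and observe the value $1$ at the $I$ diagonal entries $(i,\dots,i)$. Every feasible $\mathcal X$ with $F(\mathcal X)\le c\,\mathrm{OPT}$ has Tucker ranks satisfying $\prod_nR_n\ge I^{N-2}/c^2$.*

*Proof.* By (2), $\|\mathcal X\|_F\le cI$. Let $\ell_n(i)$ be the squared norm of row $i$ of the $n$-th orthonormal factor, so that $\sum_i\ell_n(i)=R_n$. Each constraint gives $1\le c^2I^2\prod_n\ell_n(i)$. Take the geometric mean over $i$ and apply the AM–GM inequality. □

## 3 Compressed Schatten 1-Norm Minimization

In this section $\mathcal S$ is non-crossing and $\|\mathcal X^0\|_F=1$. Fix a tree as in Section 2.1. We regard the weights as attached to its edges, so that $\alpha_{S^c}=\alpha_S$. Edges not arising from $\mathcal S$ have weight zero.

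### 3.1 Formulation

We smooth the objective by setting

$$
\varphi(s)=\sqrt{1+s^2}-1-\log\frac{1+\sqrt{1+s^2}}2,\qquad
\Psi(\mathcal Y)=\sum_{\text{edges }\{S,S^c\}}\ \sum_i\varphi\big(\alpha_S\,\sigma_i(\mathcal Y_{(S)})\big).
$$

We minimize $\Psi$ subject to $\mathcal P\mathcal Y=t\mathcal X^0$ for $t=1,2,4,\dots,t_{\max}$, and return $\mathcal Y/t_{\max}$. Here $t_{\max}$ is the least power of two above $(c_0Nm/\varepsilon)^2$, for a sufficiently large absolute constant $c_0$. Put

$$
\Psi_{\max}=2t_{\max}\sqrt m+1,\qquad \kappa=28N^2m\,t_{\max}.
$$

The Newton direction $\Delta$ at $\mathcal Y$ solves

$$
\min_{\mathcal Z}\ \langle\nabla\Psi(\mathcal Y),\mathcal Z\rangle+\tfrac12\|\mathcal Z\|_{\mathcal Y}^2,\qquad\text{s.t. }\mathcal P\mathcal Z=0, \tag{3}
$$

where $\|\mathcal Z\|_{\mathcal Y}^2=\langle\mathcal Z,\nabla^2\Psi(\mathcal Y)\mathcal Z\rangle$. The Newton decrement is $\lambda=\|\Delta\|_{\mathcal Y}$. For a subspace $\mathcal V$, we write $\Delta_{\mathcal V}$ and $\lambda_{\mathcal V}$ for the same quantities when (3) is restricted to $\mathcal V$.

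For each side $S$ define the operators

$$
B_S=\alpha_S^2\Big[\mathrm{Id}+\big(\mathrm{Id}+\alpha_S^2\mathcal Y_{(S)}\mathcal Y_{(S)}^T\big)^{1/2}\Big]^{-1},\qquad
H_S=\sum_{\text{sides }S'\subsetneq S}B_{S'}
$$

on $V_S$, and the subspaces

$$
C_S=\operatorname{span}\Big\{\bigotimes_{n\in S}a_{j,n}:j\le m\Big\},\qquad G_S=\operatorname{col}(\mathcal Y_{(S)})+C_S .
$$

These spaces are nested: if $S$ has children $S_1,S_2$, then $G_S\subseteq G_{S_1}\otimes G_{S_2}$.

Finally, for a symmetric operator $H$, a subspace $G$ and $0<\theta<1$, let $p=\lceil\log_2(\kappa/\theta)\rceil$. The rational Krylov space

$$
\mathcal K_\theta(H,G)=G+\sum_{i,j=1}^{p}\Big(H+\big(2^j/\kappa-\lambda_{\min}(H)\big)\mathrm{Id}\Big)^{-i}G
$$

has dimension at most $(p^2+1)\dim G$.

### 3.2 A Rank-Increasing Scheme for the Newton Direction

Set $\theta=\kappa^{-3N-5}$. We enlarge $G_S$ to a space $L_S$ for both sides of every edge, in order of increasing $|S|$. For a singleton, $L_S=V_S$. If $S$ has children $S_1,S_2$, let $\widetilde H_S$ be the compression of $H_S$ to $L_{S_1}\otimes L_{S_2}$, and put

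$$
L_S=\mathcal K_\theta(\widetilde H_S,G_S)\subseteq L_{S_1}\otimes L_{S_2}.
$$

The generating space is always $G_S$, so dimensions do not compound along the tree. For every non-singleton, $\dim L_S=O(N^2\log^2\kappa)\dim G_S$. The search space is

$$
\mathcal V=\sum_{v}L_{S_1(v)}\otimes L_{S_2(v)}\otimes L_{S_3(v)}, \tag{4}
$$

where $S_1(v),S_2(v),S_3(v)$ are the three branches at the internal vertex $v$. This space contains $\mathcal Y$ and every $\mathcal A_j$. It has the form of a tangent space to a manifold of tree tensors [18], with enlarged bases.

**Theorem 1.** *If $\Psi(\mathcal Y)\le\Psi_{\max}$, then $\lambda\le\lambda_{\mathcal V}+1/4$.*

The proof is in Appendix B.

### 3.3 A Rank-Reducing Scheme

A step in $\mathcal V$ can multiply the ranks by a polynomial factor, and truncating the result directly could undo the progress. We therefore first move to a tensor that is at least as good and is provably compressible.

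Root the tree at leaf $N$ and visit its edges in depth-first preorder. At an edge $\{S,S^c\}$, identify tensors with their $S$-unfoldings, recompute the operators and spaces from the current $\mathcal Y$, and do the following.

**Reweighting.** Let $H'$ be the compression of $H_S+B_S$ to $G_S$, and let $H''$ be that of $H_{S^c}$ to $G_{S^c}$. Solve

$$
\min_{\mathcal Z\in G_S\otimes G_{S^c}}\ \langle\mathcal Z,H'\mathcal Z+\mathcal ZH''\rangle,\qquad\text{s.t. }\mathcal P\mathcal Z=\mathcal P\mathcal Y. \tag{5}
$$

**Projection.** Replace $\mathcal Y$ by $P_L\mathcal Z$, where $L=\mathcal K_{\kappa^{-3}}(H',C_S)$.

**Theorem 2.** *If $\Psi(\mathcal Y)\le\Psi_{\max}$, this sweep preserves $\mathcal P\mathcal Y$ and increases $\Psi$ by at most $1/100$. Whatever the ranks of its input, its output has tree ranks at most $\rho=O(m\log^2\kappa)$.*

The proof is in Appendix C. Algorithm 1 combines the two schemes.

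---

**Algorithm 1** Solving problem (1) for a non-crossing family

**Input:** the measurements, the weights and $\varepsilon$.

1. Set $t=1$ and $\mathcal Y=\mathcal X^0$.
2. Build $\mathcal V$ by (4), and compute $\Delta_{\mathcal V}$ and $\lambda_{\mathcal V}$.
3. If $\lambda_{\mathcal V}>1/4$, replace $\mathcal Y$ by $\mathcal Y+\Delta_{\mathcal V}/(1+\lambda_{\mathcal V})$, apply the rank-reducing sweep, and go to Step 2.
4. If $t<t_{\max}$, double both $t$ and $\mathcal Y$, and go to Step 2.

**Output:** $\mathcal X=\mathcal Y/t$.

---

## 4 Theoretical Analysis

### 4.1 Convergence and Complexity

**Theorem 3.** *Let $\mathcal S$ be non-crossing, with arbitrary weights and arbitrary consistent rank-one measurements. Algorithm 1 returns a feasible $\mathcal X$ with the following properties.*

*(I) $F(\mathcal X)\le(1+\varepsilon)\mathrm{OPT}$.*

*(II) The tree ranks of $\mathcal X$ are $O(m\log^2(Nm/\varepsilon))$.*

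*(III) The algorithm takes $O(Nm\log^4(Nm/\varepsilon))$ Newton steps, and $\mathrm{poly}(N,I,m,\log(1/\varepsilon))$ operations in total.*

The proof is in Appendix D. The bounds do not depend on the conditioning of the measurements or on the ratios of the weights.

For the model considered in [1], a separate argument also controls rounding and gives a simpler output.

**Theorem 4.** *Let $\mathcal S$ consist of the singletons, with rational weights and $m$ observed rational entries. A deterministic Turing machine computes a feasible $\mathcal X$ with $F(\mathcal X)\le(1+\varepsilon)\mathrm{OPT}$ in time polynomial in $N$, $I$, the input length and $\log(1/\varepsilon)$. The output is a sum of $O(m\log^2(mI/\varepsilon))$ rational rank-one tensors.*

The proof is in Appendix E. The number of terms is independent of $N$, although by Proposition 1 the Tucker core may have exponential size.

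### 4.2 Crossing Unfoldings

**Theorem 5.** *Let $\mathcal S$ consist of all pairs of modes, with equal weights. Let the measurements be rational entries, and let the instance size be $N+I$ plus the input length.*

*(I) A bounded-error quantum algorithm estimates $\mathrm{OPT}$ within a factor $1\pm\varepsilon$ in time polynomial in the size and $1/\varepsilon$.*

*(II) This task is PromiseBQP-hard with $1/\varepsilon$ polynomial in the size. Hence the corresponding gap decision problem is PromiseBQP-complete.*

*(III) The task is #P-hard with $\log(1/\varepsilon)$ polynomial in the size.*

*(IV) Given a quantum circuit of NOT, CNOT, Toffoli and paired Hadamard gates, one can construct in polynomial time an instance with the following property. In every minimizer, a designated block of unobserved entries is within Euclidean distance $1/10$ of the output state of the circuit.*

The proof is in Appendix F. In particular, unless $\mathrm{BPP}=\mathrm{BQP}$, the two-mode model has no classical fully polynomial approximation scheme.

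## 5 Conclusions

For non-crossing unfoldings, the scalability in the order that motivates core tensor methods can be obtained without giving up the convex optimum. For pairs of modes, the same convex principle can express every quantum computation. Three questions remain open: a bit-complexity analysis of Algorithm 1, an implementation of practical cost, and the complexity of the two-mode model at constant relative accuracy.

# Supplementary Material

Whenever a side $S$ is fixed, tensors are identified with their $S$-unfoldings.

## Appendix A: Basic Properties

With $q=\sqrt{1+s^2}$ we have $\varphi'(s)=s/(1+q)$ and $\varphi''(s)=1/(q(1+q))$. Hence, for $s\ge0$,

$$
0\le s-\varphi(s)\le1+\log(1+s),\qquad \varphi(s)\ge s/2-1,\qquad (2+s)^{-2}\le\varphi''(s)\le1/2. \tag{6}
$$

The function $g(x)=\varphi(\sqrt x)$ has $g(0)=0$ and $g'(x)=1/(2+2\sqrt{1+x})$, so it is concave and subadditive. Let $f(M)=\sum_i\varphi(\sigma_i(M))=\operatorname{tr}g(MM^T)$. Then $f(2M)\le4f(M)$ and $f(M)\ge\varphi(\|M\|_F)$. Summing over the edges gives

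$$
\Psi(2\mathcal Y)\le4\Psi(\mathcal Y),\qquad \|\mathcal Y\|_F\le2\Psi(\mathcal Y)+4N. \tag{7}
$$

**Property 1.** *The function $\Psi$ is standard self-concordant.*

*Proof.* Up to an additive constant,

$$
f(M)=\min_{W_1,W_2}\ \tfrac12(\operatorname{tr}W_1+\operatorname{tr}W_2)-\log\det\begin{pmatrix}W_1&M\\M^T&W_2\end{pmatrix},
$$

where the block matrix ranges over positive definite matrices. To verify this, take $M$ diagonal. By sign symmetry the minimizer is diagonal, and a singular value $s$ contributes $w-\log(w^2-s^2)$ at $w=1+\sqrt{1+s^2}$. This equals $\varphi(s)$ plus a constant. Partial minimization, linear substitution and addition preserve standard self-concordance [12]. □

We use two consequences of self-concordance [12], valid on any affine subspace. A damped Newton step with decrement $\lambda$ lowers the function by at least $\lambda-\log(1+\lambda)$. If $\lambda<1$, the function exceeds its minimum by at most $-\lambda-\log(1-\lambda)$.

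**Property 2.** *For a side $S$, let $\mathcal M_S(\mathcal Z)=(H_S+B_S)\mathcal Z+\mathcal ZH_{S^c}$.*

*(I) We have $\nabla\Psi(\mathcal Y)=\mathcal M_S(\mathcal Y)$, and for every $\mathcal Z$,*
$$\Psi(\mathcal Z)-\Psi(\mathcal Y)\le\tfrac12\langle\mathcal Z,\mathcal M_S\mathcal Z\rangle-\tfrac12\langle\mathcal Y,\mathcal M_S\mathcal Y\rangle .$$

*(II) The operator $E_S=\tfrac12\alpha_S^2\mathrm{Id}-B_S$ satisfies $0\preceq E_S\preceq\tfrac12\mathrm{Id}$, and its range lies in $G_S$. Moreover, $\|H_S\|+\tfrac12\alpha_S^2+\|H_{S^c}\|\le\tfrac12$.*

*(III) If $\Psi(\mathcal Y)\le\Psi_{\max}+1$, then $\|\mathcal Y\|_F\le\kappa$ and*
$$\lambda_{\min}(H_S+B_S)+\lambda_{\min}(H_{S^c})\ge\kappa^{-1},\qquad \kappa^{-2}\mathrm{Id}\preceq\nabla^2\Psi(\mathcal Y)\preceq\mathrm{Id}.$$

*Proof.* Every edge other than $\{S,S^c\}$ has exactly one side $S'$ strictly contained in $S$ or in $S^c$. This is where the non-crossing assumption enters. Write the term of that edge as $\operatorname{tr}g(\alpha_{S'}^2\mathcal Y_{(S')}\mathcal Y_{(S')}^T)$, and use $S'=S$ for the remaining edge. The gradient of this term is $B_{S'}\mathcal Y$. Concavity of $\operatorname{tr}g$ gives the inequality in (I).

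Part (II) follows from the definition of $B_S$ and from $\sum_{\rm edges}\alpha_S^2\le1$.

For (III), inequality (7) gives $2N(2+\|\mathcal Y\|_F)\le\kappa$. We also have $B_S\succeq\alpha_S^2(2+\|\mathcal Y\|_F)^{-1}\mathrm{Id}$ and $\sum_{\rm edges}\alpha_S^2\ge1/(2N)$. This proves the eigenvalue bound. An even convex function summed over singular values is convex. By (6), therefore, $(2+\|M\|)^{-2}\mathrm{Id}\preceq\nabla^2f(M)\preceq\tfrac12\mathrm{Id}$. Summing with weights $\alpha_S^2$ gives the Hessian bounds. □

Call $s\in\mathbb R$ *admissible* for a symmetric $H$ if $\lambda_{\min}(H)+s\ge1/\kappa$. Call a subspace $L$ *$\eta$-good for $(H,G)$* if

$$
\operatorname{dist}\big((H+s\,\mathrm{Id})^{-1}u,\ L\big)\le\eta\|u\|\qquad\text{for all }u\in G\text{ and all admissible }s .
$$

The next lemma is a form of the singular value decay studied in [15].

**Lemma 1.** *(I) The space $\mathcal K_\theta(H,G)$ is $\theta$-good for $(H,G)$.*

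*(II) Let $L$ be $\eta$-good for $(H,G)$, and let $J$ be symmetric with $\lambda_{\min}(H)+\lambda_{\min}(J)\ge1/\kappa$. If $HZ+ZJ=R$ and the columns of $R$ lie in $G$, then $\|(\mathrm{Id}-P_L)Z\|_F\le\eta\|R\|_F$.*

*Proof.* (I) Shift $H$ so that $\lambda_{\min}(H)=0$. If $s\ge1/\theta$, the zero vector is a sufficient approximation. Otherwise choose $\tau=2^j/\kappa$, $1\le j\le p$, with $\tau/2\le s\le\tau$. In the expansion

$$
(H+s\,\mathrm{Id})^{-1}=\sum_{i\ge0}(\tau-s)^i(H+\tau\,\mathrm{Id})^{-i-1},
$$

the terms with $i\ge p$ have total norm at most $\kappa2^{-p}\le\theta$.

(II) If $Jv=sv$, then $s$ is admissible and $Zv=(H+s\,\mathrm{Id})^{-1}Rv$. Sum the squared errors over an orthonormal eigenbasis of $J$. □

## Appendix B: Proof of Theorem 1

**Lemma 2.** *For every side $S$, the space $L_S$ is $\eta_S$-good for $(H_S,G_S)$, where $\eta_S=\kappa^{3|S|}\theta$.*

*Proof.* The claim is trivial for singletons. Let $S$ have children $S_1,S_2$. Take $u\in G_S$ and an admissible $s$, and put $w=(H_S+s\,\mathrm{Id})^{-1}u$, so that $\|w\|\le\kappa\|u\|$. View $u$ and $w$ as matrices in $V_{S_1}\otimes V_{S_2}$. Then

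$$
H_{S_1}w+w\Big(H_{S_2}+B_{S_2}+\big(s+\tfrac12\alpha_{S_1}^2\big)\mathrm{Id}\Big)=u+E_{S_1}w .
$$

The operator on the left dominates $H_S+s\,\mathrm{Id}$. The right side has its columns in $G_{S_1}$ and has norm at most $\kappa\|u\|$. Lemma 1(II), together with the same argument for $S_2$, gives

$$
\operatorname{dist}(w,L_{S_1}\otimes L_{S_2})\le\kappa(\eta_{S_1}+\eta_{S_2})\|u\| .
$$

The vector $\tilde w=(\widetilde H_S+s\,\mathrm{Id})^{-1}u$ is the projection of $w$ onto $L_{S_1}\otimes L_{S_2}$ in the inner product defined by $H_S+s\,\mathrm{Id}$. This operator has condition number at most $1+\kappa/2\le\kappa$. Hence

$$
\|w-\tilde w\|\le\kappa^{3/2}(\eta_{S_1}+\eta_{S_2})\|u\| .
$$

Since $s$ is also admissible for $\widetilde H_S$, Lemma 1(I) gives $\operatorname{dist}(\tilde w,L_S)\le\theta\|u\|$. Finally, $\kappa^{3/2}(\eta_{S_1}+\eta_{S_2})+\theta\le\eta_S$. □

Write $P_S=P_{L_S}$ and $Q_S=\mathrm{Id}-P_S$, both acting on the modes in $S$.

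**Lemma 3.** *Every tensor $\mathcal Z$ satisfies $\operatorname{dist}(\mathcal Z,\mathcal V)\le2N\max_S\|Q_SQ_{S^c}\mathcal Z\|_F$.*

*Proof.* Let $e$ denote the maximum. If $S$ has children $S_1,S_2$, then $P_{S_1}P_{S_2}P_S=P_S$, and so

$$
Q_S-Q_{S_1}-Q_{S_2}=P_{S_1}P_{S_2}P_{S^c}Q_S+P_{S_1}P_{S_2}Q_{S^c}Q_S-Q_{S_1}Q_{S_2}. \tag{8}
$$

Apply (8) to $\mathcal Z$. The first term on the right lies in $\mathcal V$, and the second has norm at most $e$. The side $S_1^c$ has children $S_2$ and $S^c$, so $Q_{S_2}=Q_{S_2}Q_{S_1^c}$. Thus the third term also has norm at most $e$.

Sum (8) over the $N-2$ non-singleton sides contained in $S_0=\{1,\dots,N-1\}$. Since $Q_S=0$ for singletons, the left side telescopes to $Q_{S_0}$. Hence $\operatorname{dist}(Q_{S_0}\mathcal Z,\mathcal V)\le2Ne$. The remaining part $P_{S_0}\mathcal Z$ lies in the summand of (4) at the vertex adjacent to leaf $N$. □

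**Proof of Theorem 1.** Fix a side $S$. Differentiating the gradient formula of Property 2(I) gives

$$
\nabla^2\Psi(\mathcal Y)\Delta=(H_S+B_S)\Delta+\Delta H_{S^c}+D_1\mathcal Y+\mathcal YD_2
$$

for some matrices $D_1,D_2$. By (3), the tensor $\mathcal W=\nabla^2\Psi(\mathcal Y)\Delta+\nabla\Psi(\mathcal Y)$ lies in $\operatorname{span}\{\mathcal A_j\}$. Therefore

$$
\begin{aligned}
R&:=H_S\Delta+\Delta H_{S^c}+\tfrac12\alpha_S^2\Delta\\
&=\big[\mathcal W+E_S\Delta-\mathcal Y(H_{S^c}+D_2)\big]-(H_S+B_S+D_1)\mathcal Y .
\end{aligned}
$$

The bracket has its columns in $G_S$, and the last term has its rows in $G_{S^c}$. It follows that $R_1=P_{G_S}R$ has its columns in $G_S$ and $R_2=R-R_1$ has its rows in $G_{S^c}$. Each has norm at most $\|R\|_F\le\|\Delta\|_F/2$.

By Property 2, the Sylvester operator defining $R$ has least eigenvalue at least $1/\kappa$. Split $\Delta=\Delta_1+\Delta_2$ according to the right sides $R_1,R_2$. Lemmas 1(II) and 2 bound both $\|Q_S\Delta_1\|_F$ and $\|Q_{S^c}\Delta_2\|_F$ by $\kappa^{3N}\theta\|\Delta\|_F/2$.

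Property 2 also gives

$$
\kappa^{-2}\|\Delta\|_F^2\le\|\Delta\|_{\mathcal Y}^2=-\langle\nabla\Psi(\mathcal Y),\Delta\rangle\le\kappa\|\Delta\|_F ,
$$

so $\|\Delta\|_F\le\kappa^3$. Thus $\|Q_SQ_{S^c}\Delta\|_F\le\kappa^{-2}$ for every $S$.

By Lemma 3, some $\mathcal Z\in\mathcal V$ has $\|\Delta-\mathcal Z\|_F\le2N\kappa^{-2}\le1/4$. Replacing $\mathcal Z$ by $\mathcal Z-\mathcal P\mathcal Z$ keeps it in $\mathcal V$ and does not increase this distance. Now $\Delta_{\mathcal V}$ is the projection of $\Delta$ onto $\mathcal V\cap\ker\mathcal P$ in the norm $\|\cdot\|_{\mathcal Y}$, which is at most the Frobenius norm. Hence $\|\Delta-\Delta_{\mathcal V}\|_{\mathcal Y}\le1/4$. □

## Appendix C: Proof of Theorem 2

Consider one edge, and assume inductively that $\Psi(\mathcal Y)\le\Psi_{\max}+1$. The current $\mathcal Y$ is feasible for (5). Property 2(I) therefore gives $\Psi(\mathcal Z)\le\Psi(\mathcal Y)$, and in particular $\|\mathcal Z\|_F\le\kappa$.

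All $\mathcal A_j$ lie in $G_S\otimes G_{S^c}$, so the optimality condition of (5) is

$$
H'\mathcal Z+\mathcal ZH''\in\operatorname{span}\{\mathcal A_j\}.
$$

This matrix has its columns in $C_S$ and has norm at most $\kappa$. Compression does not decrease least eigenvalues, so Lemma 1 gives $\|\mathcal Z-P_L\mathcal Z\|_F\le\kappa^{-2}$.

By Property 2(I) and (II), the gradient of $\Psi$ has norm at most $\kappa$ on the segment from $\mathcal Z$ to $P_L\mathcal Z$. The projection thus increases $\Psi$ by at most $1/\kappa$. Over the whole sweep the increase is at most $2N/\kappa\le1/100$, which also justifies the inductive assumption.

Since $L\supseteq C_S$, we have $P_L\mathcal A_j=\mathcal A_j$. Hence all measurements are preserved exactly.

After this step, the rank at the edge is at most $\dim L\le\rho_0=O(m\log^2\kappa)$. The new tensor lies in $G_S\otimes G_{S^c}$. By nestedness, the step can only shrink $G_{S'}$ for every side $S'$ contained in $S$ or in $S^c$.

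It remains to follow one edge through the rest of the sweep. Let $S$ be its side away from the root. In preorder, the later edges are first those inside $S$, and then those in subtrees disjoint from $S$. During the first group $G_{S^c}$ can only shrink, so the rank stays at most $\rho_0+m$. During the second group $G_S$ can only shrink, so the rank stays at most $\rho:=\rho_0+2m$. □

## Appendix D: Proof of Theorem 3

Let $\Psi^*(t)=\min\{\Psi(\mathcal Y):\mathcal P\mathcal Y=t\mathcal X^0\}$. Since $\Psi\le F$, and since $\Psi$ is convex with $\Psi(0)=0$,

$$
0\le\Psi^*(t)\le t\,\mathrm{OPT}\le t\sqrt m,\qquad \Psi^*(2t)\ge2\Psi^*(t).
$$

**Invariant.** Whenever Step 2 begins, $\mathcal Y$ is feasible for $t$, has tree ranks at most $\rho$, and satisfies $\Psi(\mathcal Y)\le2t\sqrt m+1$. This holds initially by (2).

In Step 3, the damped step lowers $\Psi$ by at least $\tfrac14-\log\tfrac54>0.026$. By Theorem 2, the sweep restores the ranks and leaves a net decrease of at least $0.016$.

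If Step 4 is reached, Theorem 1 gives $\lambda\le1/2$, and hence

$$
\Psi(\mathcal Y)\le\Psi^*(t)+1/4. \tag{9}
$$

By (7), $\Psi(2\mathcal Y)\le4t\sqrt m+1$. So the invariant survives doubling.

**Accuracy.** Only nonzero singular values contribute to $F-\Psi$. By (6) and the rank bound,

$$
F(\mathcal Y)\le\Psi(\mathcal Y)+\Gamma,\qquad \Gamma=2N\rho(1+\log\kappa)=O(Nm\log^3\kappa). \tag{10}
$$

At termination, (9) and (10) give $F(\mathcal X)\le\mathrm{OPT}+(\Gamma+1/4)/t_{\max}$. For a sufficiently large absolute constant $c_0$, the last term is at most $\varepsilon\le\varepsilon\,\mathrm{OPT}$. This proves (I) and (II).

**Number of steps.** The initial gap $\Psi(\mathcal Y)-\Psi^*(1)$ is at most $\sqrt m$. After a doubling, the gap is

$$
\Psi(2\mathcal Y)-\Psi^*(2t)\le2F(\mathcal Y)-2\Psi^*(t)\le2\Gamma+1/2 .
$$

Each of the $O(\log\kappa)$ values of $t$ therefore needs $O(\Gamma)$ steps. Since $\log\kappa=O(\log(Nm/\varepsilon))$, the bound in (III) follows.

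**Cost of a step.** Represent orthonormal bases of $G_S$ and $L_S$ by their coefficients in the bases of the children. On any space containing $\operatorname{col}(\mathcal Y_{(S)})$, the operator $B_S$ is obtained from the SVD at that edge. The compressions of $H_S$ then follow recursively from

$$
H_S=(H_{S_1}+B_{S_1})\otimes\mathrm{Id}+\mathrm{Id}\otimes(H_{S_2}+B_{S_2}).
$$

Thus each Krylov space is computed from a matrix of polynomial size.

The space $\mathcal V$ has a spanning set of polynomial size, whose members have polynomial tree ranks. For two members $\mathcal Z,\mathcal Z'$ and a given edge, compress $\mathcal Y,\mathcal Z,\mathcal Z'$ to their joint column and row spaces. As in Theorem 1 of [1], this leaves the nonzero singular values of their linear combinations unchanged. The gradient and Hessian entries in (3) are therefore derivatives of $f$ at matrices of polynomial size. The restricted problem (3) is a linear system of polynomial size.

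The updated tensor lies in $\mathcal V$, so it has polynomial tree ranks. Each edge of the sweep raises any rank by at most $m$, so every problem (5) also has polynomial size. □

## Appendix E: Proof of Theorem 4

We first give a reformulation that holds for any family $\mathcal S$ with observed entries. Scale so that $1\le\|y\|\le2$. Let $D=\max_{S\in\mathcal S}\dim V_S$ and $\delta=\varepsilon/(2D)$. Let $\mathcal D$ be the set of tuples $A=(A_S)$ of symmetric matrices with $\delta\,\mathrm{Id}\preceq A_S\preceq3m\,\mathrm{Id}$. Define

$$
W=\sum_S\alpha_SA_S^{-1},\qquad K=(W^{-1})_{\Omega,\Omega},\qquad
\Phi(A)=\tfrac12y^TK^{-1}y+\tfrac12\sum_S\alpha_S\operatorname{tr}A_S .
$$

Let $\mathcal X(A)=W^{-1}z$, where $z$ equals $K^{-1}y$ on $\Omega$ and vanishes elsewhere.

**Lemma 4.** *The function $\Phi$ is convex, $\mathcal X(A)$ is feasible, and*
$$F(\mathcal X(A))\le\Phi(A),\qquad \min_{\mathcal D}\Phi\le\mathrm{OPT}+\varepsilon/4 .$$
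*Within distance $\delta/2$ of $\mathcal D$, the function $\Phi$ and its first two derivatives are bounded by $\mathrm{poly}(m,D,1/\varepsilon)$.*

*Proof.* For $A\succ0$, the expression $\tfrac12\operatorname{tr}(M^TA^{-1}M)+\tfrac12\operatorname{tr}A$ is jointly convex and is at least $\|M\|_*$ [11]. At $A=(MM^T)^{1/2}+\delta\,\mathrm{Id}$ it is at most $\|M\|_*+\delta D/2$.

Sum this expression over the unfoldings with weights $\alpha_S$, and minimize over feasible $\mathcal X$. The minimizer is $\mathcal X(A)$ and the value is $\Phi(A)$. This proves convexity and the first inequality. A solution of (1) has Frobenius norm at most $2\sqrt m$, so its associated tuple lies in $\mathcal D$. This proves the second inequality.

Near $\mathcal D$, the spectra of $A_S$, $W^{-1}$ and $K$ lie in $[\delta/2,4m]$. Differentiating the inverses and bounding in operator norm gives the last assertion. □

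**Proof of Theorem 4.** For singletons, $W$ is a Kronecker sum. As in [14],

$$
W^{-1}=\int_0^\infty e^{-sW}ds,\qquad e^{-sW}=\bigotimes_{n=1}^Ne^{-s\alpha_nA_n^{-1}} .
$$

Fix a small $\eta>0$. Discarding $s<\eta$ and $s>3m\log(3m/\eta)$ costs at most $2\eta$ in operator norm. Cover the remaining range by dyadic intervals $[\tau,2\tau]$.

The integrand is analytic and has norm at most one on $\operatorname{Re}s\ge0$. Its Taylor polynomial of degree $2k-1$ at $3\tau/2$ therefore has error at most $\tfrac32 9^{-k}$ on $[\tau,2\tau]$. Hence the $k$-point Gauss rule has error at most $3\tau9^{-k}$ there. We obtain

$$
\Big\|W^{-1}-\sum_{l=1}^{J}w_l\bigotimes_ne^{-s_l\alpha_nA_n^{-1}}\Big\|\le3\eta,\qquad J=O(\log^2(m/\eta)). \tag{11}
$$

The nodes, weights and matrix exponentials can be computed to $b$ bits in polynomial time. For the exponentials, use scaling and squaring, in which all exact factors are contractions. By (11), $K$ and $\Phi(A)$ can also be evaluated to $b$ bits in polynomial time.

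The ellipsoid method minimizes a linear function to $b$ bits in polynomial time over a convex body, given inner and outer balls and a weak membership oracle [19]. Apply it to the truncated epigraph of $\Phi$ over $\mathcal D$, for which Lemma 4 supplies the required bounds. After a small shift toward the center of $\mathcal D$, we obtain a rational $A\in\mathcal D$ with $\Phi(A)\le\mathrm{OPT}+\varepsilon/2$.

Apply a rational approximation of the sum in (11) to a rational approximation of $z$. The result is a sum of $mJ$ rank-one tensors. Since $\|z\|\le2/\delta$, a choice of $\eta$ polynomial in $\varepsilon/(mI)$ places it within $\varepsilon/(2\sqrt I)$ of $\mathcal X(A)$ in Frobenius norm.

Correct the observed entries exactly. This adds at most $m$ terms and does not increase the distance. For singletons $F\le\sqrt I\,\|\cdot\|_F$, so the result has objective at most $\mathrm{OPT}+\varepsilon\le(1+\varepsilon)\mathrm{OPT}$. □

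## Appendix F: Proof of Theorem 5

**Part (I).** Use Lemma 4 with $D\le I^2$. The matrix $W$ has at most $N^2I^2$ nonzero entries per row, and they are efficiently computable. Both $\|W\|$ and $\|W^{-1}\|$ are polynomially bounded.

For such a matrix and an efficiently preparable unit vector $u$, Hamiltonian simulation and phase estimation approximate $\langle u,W^{-1}u\rangle$ to inverse-polynomial error in quantum polynomial time [20]. Taking $u=e_\omega$ and $u=(e_\omega\pm e_{\omega'})/\sqrt2$ gives $K$, and hence $\Phi$, to any inverse-polynomial accuracy. Repetition makes the failure probability exponentially small.

By the derivative bounds in Lemma 4, finite differences give $\nabla\Phi$ to inverse-polynomial accuracy. The set $\mathcal D$ has polynomial dimension and diameter. Projected gradient descent therefore finds $\min_{\mathcal D}\Phi$ within $\varepsilon/2$ in polynomially many steps.

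**Programming the objective.** Let $N\ge5$ and $\nu=\binom N2$. Give each mode an alphabet of *logical* symbols. For each pair $S$, fix a positive definite matrix $M_S$ indexed by the logical symbols of $S$.

For every column $c$ of $M_S$, add a new symbol $(S,c)$, called a *label*, to each mode outside $S$. For every row $i$ of $M_S$, observe the value $M_S(i,c)$ at the entry that has $i$ on $S$ and the label $(S,c)$ on all other modes. Let $\mathcal B$ be the tensor with these entries and zeros elsewhere. In addition, we may observe some entries whose symbols are all logical.

**Lemma 5.** *Let $\psi$ range over tensors supported on logical symbols that match the logical observations. Then*

$$
\mathrm{OPT}=F(\mathcal B)+\frac1\nu\min_\psi \mathcal E(\psi),\qquad
\mathcal E(\psi)=\sum_S\Big[\operatorname{tr}\big(M_S^2+\psi_{(S)}\psi_{(S)}^T\big)^{1/2}-\operatorname{tr}M_S\Big].
$$

*The logical block of every minimizer of (1) minimizes $\mathcal E$.*

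*Proof.* Change the sign of the label $(S,c)$ in two modes outside $S$. This preserves $F$ and every observed entry. Average a feasible $\mathcal X$ over the group generated by these changes. By convexity, $F$ does not increase.

An entry survives the averaging exactly when each label $(S,c)$ occurs in all modes outside $S$ or in none. Since $N\ge5$, the complements of any two pairs intersect, so a surviving entry contains at most one distinct label. It is therefore either logical or one of the entries specified by $\mathcal B$. Thus the average is $\mathcal B+\psi$, where $\psi$ is the logical block of $\mathcal X$.

Now unfold $\mathcal B+\psi$ at $S$. An entry with label $(S',c)$, $S'\ne S$, carries that label in both its row index and its column index. The unfolding is therefore the direct sum of $[\,M_S\ \ \psi_{(S)}\,]$ and a block independent of $\psi$. Taking Schatten 1-norms proves the lemma. □

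Suppose that $M_S=\Lambda h_S^{-1}$ with $0\prec h_S\preceq5\,\mathrm{Id}$, and put $h=\sum_Sh_S$. For $\varrho=\psi_{(S)}\psi_{(S)}^T$,

$$
\operatorname{tr}(M_S^2+\varrho)^{1/2}-\operatorname{tr}M_S=\tfrac12\int_0^1\operatorname{tr}\big[(M_S^2+s\varrho)^{-1/2}\varrho\big]ds .
$$

We have $M_S^2\preceq M_S^2+s\varrho\preceq(1+25\|\psi\|_F^2/\Lambda^2)M_S^2$. Since $x^{-1/2}$ is operator decreasing,

$$
\frac{\langle\psi,h\psi\rangle}{\sqrt{1+25\|\psi\|_F^2/\Lambda^2}}\ \le\ 2\Lambda\,\mathcal E(\psi)\ \le\ \langle\psi,h\psi\rangle. \tag{12}
$$

**Encoding a circuit.** The gates in part (IV) have rational orthogonal matrices. They suffice for BQP [21], because each Hadamard gate can be paired with one on a spare qubit.

Add a register of three qubits. Perform each gate by swapping its qubits into the register, applying it there, and swapping back. The circuit becomes $U=U_T\cdots U_1$, where $T\ge1$ and each $U_k$ acts on the register and at most one other qubit.

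Let mode 1 hold the register together with a clock $k\in\{0,\dots,T\}$. Give every other qubit its own mode, adding idle qubits so that $N\ge5$. A logical tensor is then a list $\psi=(\psi_0,\dots,\psi_T)$ of state vectors. For a rational $0<\zeta\le1/100$, put

$$
n=T+1,\qquad \beta=\frac{\zeta^2}{4n^2},\qquad \Lambda=\frac{10n}{\zeta},
$$

and use the Feynman–Kitaev form [16]

$$
\langle\psi,h\psi\rangle=\sum_{k=1}^T\|\psi_k-U_k\psi_{k-1}\|^2+\beta\|\psi\|_F^2 .
$$

Assign the $k$-th summand to a pair of modes on which it acts, and add $(\beta/\nu)\mathrm{Id}$ to every pair. This gives rational matrices with $(\beta/\nu)\mathrm{Id}\preceq h_S\preceq5\,\mathrm{Id}$.

Let $e$ be the all-zero basis state. We use two versions of the logical observations.

- **Version A** observes $\langle\psi_0,e\rangle=1$. Put $v=e$.
- **Version B** observes $\langle\psi_0,e\rangle=\langle\psi_T,e\rangle=1$, and is used when $a=\langle e,Ue\rangle\in[0,1]$. Put $v=(e+U^{-1}e)/(1+a)$, so that $\|v\|^2=2/(1+a)$.

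In both versions $1\le\|v\|^2\le2$, and the list $\psi_k=U_k\cdots U_1v$ is feasible. By (12),

$$
\mu:=\frac{2\Lambda\min\mathcal E}{\beta n}\le\|v\|^2 .
$$

Let $\psi$ minimize $\mathcal E$, and write $x=\|\psi\|_F^2$. The lower bound in (12) gives $x\le2n+25nx/\Lambda^2$, so $x\le4n$. Using (12) again,

$$
\langle\psi,h\psi\rangle\le(1+\zeta)\beta n\mu\le4\beta n .
$$

By the Cauchy–Schwarz inequality, $\|\psi_k-U_k\cdots U_1\psi_0\|\le2n\sqrt\beta=\zeta$ for every $k$. Since $\|\psi_0\|\ge1$, it follows that

$$
(\|\psi_0\|-\zeta)^2\le x/n\le(1+\zeta)\mu. \tag{13}
$$

**Part (IV).** In Version A, $\mu\le1$, so (13) gives $\|\psi_0\|\le1+3\zeta/2$. Hence $\|\psi_0-e\|^2=\|\psi_0\|^2-1\le4\zeta$, and $\|\psi_T-Ue\|\le3\sqrt\zeta$. The block $\psi_T$ is unobserved. Take $\zeta=1/900$, restrict to the entries where the added qubits are zero, and apply Lemma 5.

**Parts (II) and (III).** In Version B, $\langle\psi_0,e+U^{-1}e\rangle\ge2-\zeta$. Thus $\|\psi_0\|\ge(1-\zeta/2)\|v\|$. Combining this with (13) and Lemma 5 gives

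$$
(1-4\zeta)\frac2{1+a}\le\mu\le\frac2{1+a},\qquad
\mathrm{OPT}=F(\mathcal B)+\frac{\beta n}{2\Lambda\nu}\,\mu. \tag{14}
$$

The tensor $\mathcal B$ has polynomially many nonzero entries, so $F(\mathcal B)$ can be computed classically to polynomially many bits.

Given a circuit, run it, flip a fresh qubit if it rejects, and then run it backwards. For the resulting $U$, the amplitude $a$ equals the acceptance probability.

Take $\zeta=1/100$. By (14), $a\ge2/3$ implies $\mu\le1.2$, while $a\le1/3$ implies $\mu\ge1.44$. The parameters $N$, $I$ and $m$ are polynomial in the circuit size, and the observed values have magnitude at most $\Lambda\nu/\beta$. By (2), $\mathrm{OPT}$ is polynomially bounded. The two cases are therefore separated by an inverse-polynomial relative gap around a computable threshold. This proves (II).

Finally, use a circuit that evaluates a Boolean formula on a uniform superposition of its $k$ variables. Then $2^ka$ is the number of satisfying assignments. With $\zeta=2^{-k-10}$, the instance still has polynomial bit length. By (14), polynomially many bits of $\mathrm{OPT}$ determine this integer. This proves (III). □
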